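# A Lower Bound for the Last Iterate of the Hybrid PRPFR Conjugate Gradient Method with Safeguard Parameter below One

Claude

*Autonomous unpublished manuscript*

The hybrid PRPFR projection method of Zhou, Wu, and Li truncates its conjugate gradient parameter by means of a constant $t>0$. We show that the worst-case behavior of its last iterate changes at $t=1$. Let $\kappa$ be the initial step size and $\sigma$ the line search constant. Suppose that $t<1$, $\sigma\kappa<t^2$, and $(1+t^2)/4<p<1/2$. For every $N$, we construct a skew-symmetric linear equation in $O(\log N)$ variables on which, in exact arithmetic, the $N$th residual is of order $N^{-p}$ times the initial distance to the solution. This is of order $N^{1/2-p}$ times the initial residual. If $t\le e^{-4}$, one can even take $p=1/\ln(1/t)$. In contrast, suppose that $t>1$, the acceleration step is omitted, and $\kappa L\le\min\{(t-1)/(t+1),1/\sqrt2\}$. Then the $N$th residual is $O(N^{-1/2})$ on every solvable monotone $L$-Lipschitz equation, and this order cannot be improved.

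## 1. Introduction

We are concerned with the equation
$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone, that is,
$$(F(x)-F(x'))^T(x-x')\ge0,\qquad \forall x,x'\in\mathbb R^n. \tag{2}$$
A conjugate gradient projection method chooses a direction $d_k$ and finds a trial point $z_k=x_k+\alpha_kd_k$ by a line search. It then applies the hyperplane projection of Solodov and Svaiter [1]:
$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{3}$$
The direction combines $F_k=F(x_k)$ with a multiple $\beta_kd_{k-1}$ of the previous direction. With $y_{k-1}=F_k-F_{k-1}$, the classical FR [2] and PRP [3] parameters are
$$\beta_k^{\rm FR}=\frac{\|F_k\|^2}{\|F_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{F_k^Ty_{k-1}}{\|F_{k-1}\|^2}. \tag{4}$$

In 2020, Zhou, Wu, and Li [4] safeguarded both denominators with a constant $t>0$ and took a convex combination of the results. Their convergence theorem asserts that $\liminf\|F_k\|=0$ for every $t$. Their experiments use $t=0.85$, initial step size $\kappa=1$, and line search constant $\sigma=0.5$. We ask how far this statement can be improved toward a rate for $\|F_N\|$.

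For projection methods with safeguarded directions, the *best* of the first $N$ residuals is $O(N^{-1/2})$; see Kimiaei, Shabani, and Breuß [5] for a recent treatment. For the extragradient method, the *last* residual obeys the same bound. Golowich et al. [6] proved this for Lipschitz Jacobians, Gorbunov, Loizou, and Gidel [7] removed that assumption, and Cai, Oikonomou, and Zheng [8] allowed constraints. The closest lower bound is the bound $\Omega(N^{-1/2})$ of [6] for stationary linear methods without memory.

Slow last iterates are known in other settings, including the Polyak step on nonsmooth functions [9] and learning rules with long memory in matrix games [10]. Powell [11] observed that FR minimization tends to retain a poor direction. We know of no published example in which a safeguarded conjugate gradient projection method loses the order $N^{-1/2}$ on linear equations.

The contributions of this paper are the following.

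(i) Let $t<1$, $\sigma\kappa<t^2$, and $(1+t^2)/4<p<1/2$. For each $N$, we construct a skew-symmetric linear equation with solution $x^*$ on which the PRPFR method, in exact arithmetic, satisfies
$$\|F_k\|\asymp N^{-p}(N-k+1)^{p-1/2}\|x_0-x^*\|,\qquad 0\le k\le N. \tag{5}$$
The directions are those generated by the method itself from $d_0=-F_0$. For the parameters of [4], one can take $p=0.431$.

(ii) If also $t\le e^{-4}$, then (5) holds with $p=1/\ln(1/t)$. Hence no positive exponent is valid for all parameter choices.

(iii) If $t>1$, the acceleration step is omitted, and $\kappa$ is below an explicit bound, then $\|F_N\|=O(N^{-1/2})$ for every solvable problem (1). Thus the range $t<1$ in (i) cannot be extended beyond $1$.

(iv) The loss comes from the hybridization. With the safeguarded PRP parameter alone, the bound in (iii) holds for every $t>0$ when $\kappa$ is small.

Section 2 recalls the algorithm. Section 3 proves (iii) and (iv), and Section 4 proves the main results (i) and (ii). The last section concludes.

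## 2. Algorithm

The safeguarded parameters of [4] are
$$\beta_k^{\rm MPRP}=\frac{F_k^Ty_{k-1}}{\max\{t\|d_{k-1}\|\|y_{k-1}\|,\|F_{k-1}\|^2\}},\qquad
\beta_k^{\rm MFR}=\frac{\|F_k\|^2}{\max\{t\|d_{k-1}\|\|F_k\|,\|F_{k-1}\|^2\}}. \tag{6}$$
After simplifying the weight in [4, (13)], the hybrid parameter reads
$$\beta_k=(1-\gamma_k)\beta_k^{\rm MPRP}+\gamma_k\beta_k^{\rm MFR},\qquad
\gamma_k=\frac{\|y_{k-1}\|^2}{\|y_{k-1}\|^2+\max\{0,(x_k-x_{k-1})^Ty_{k-1}\}}. \tag{7}$$
If $y_{k-1}=0$, we allow any $\gamma_k\in[0,1]$. Let $P_k$ be the orthogonal projector onto $F_k^\perp$. The direction is
$$d_0=-F_0,\qquad d_k=-F_k+\beta_kP_kd_{k-1}\quad(k\ge1). \tag{8}$$

**Algorithm 1** (PRPFR method [4], with zero stopping tolerance).

*Step 0.* Choose $x_0$, $0<\rho<1$, and $\kappa,\sigma,t>0$. Set $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise form $d_k$ from (6)–(8).

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ with
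$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{9}$$

*Step 3* (Andrei's acceleration [12]). Put $\phi_k=\alpha_k(F(x_k+\alpha_kd_k)-F_k)^Td_k$. If $\phi_k>0$, replace $\alpha_k$ by $-\alpha_k^2F_k^Td_k/\phi_k$.

*Step 4.* Put $z_k=x_k+\alpha_kd_k$. Stop if $F(z_k)=0$. Otherwise compute (3), increase $k$ by one, and return to Step 1.

*Remark 1.* The vector $d_k^\perp=d_k+F_k$ is orthogonal to $F_k$. Put $C_t=\sqrt{1+t^{-2}}$. Then (6)–(8) give the sufficient descent and trust region properties in the form
$$F_k^Td_k=-\|F_k\|^2,\qquad |\beta_k|\,\|d_{k-1}\|\le\frac{\|F_k\|}{t},\qquad \|d_k\|^2=\|F_k\|^2+\|d_k^\perp\|^2\le C_t^2\|F_k\|^2. \tag{10}$$

*Remark 2.* Step 3 can destroy (9), on which the convergence proof in [4] relies. If $F(x)=Ax$ and $d_k^TAd_k>0$, the accelerated step gives $F(z_k)^Td_k=0$, so the projection does not move $x_k$. For $A=\operatorname{diag}(1,2)$ and $x_0=(1,1)^T$, the method never leaves $x_0$. We therefore omit Step 3 in Section 3. If $A$ is skew-symmetric, then $\phi_k=0$, so Section 4 applies both with and without Step 3.

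## 3. Convergence Analysis

Throughout this section, Step 3 is omitted and the following assumptions hold. All statements concern the iterations performed before termination.

**Assumption 1.** $F$ is monotone and $L$-Lipschitz.

**Assumption 2.** Problem (1) has a solution $x^*$. We write $R=\|x_0-x^*\|$.

The first lemma is the standard argument of [1, 4], with constants.

**Lemma 1.** *Let $\alpha_*=\min\{\kappa,\rho/((L+\sigma)C_t^2)\}$ and $M=(1+\kappa L)/(\sigma\alpha_*^2)$. For every $t>0$,*
$$\sum_{k=0}^{N-1}\|d_k\|^2\le M^2R^2. \tag{11}$$

*Proof.* If $\alpha$ violates (9), then $\|F_k\|^2=-F_k^Td_k<(L+\sigma)\alpha\|d_k\|^2$. Hence $\alpha_k\ge\alpha_*$ by (10). Since $\|F(z_k)\|\le(1+\kappa L)\|d_k\|$, (3) and (9) give $\|x_{k+1}-x_k\|\ge\|d_k\|/M$.

The point $x_{k+1}$ is the projection of $x_k$ onto the half-space $\{x:F(z_k)^T(x-z_k)\le0\}$, which contains $x^*$ by (2). Thus $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2$. Summing proves (11). □

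The next lemma adapts the extragradient residual estimate of [7, 8]. A second term accounts for the memory in the direction.

**Lemma 2.** *Suppose that*
$$t>1,\qquad \ell:=\kappa L\le\min\Big\{\frac{t-1}{t+1},\frac1{\sqrt2}\Big\}. \tag{12}$$
*Then $V_k=\|F_k\|^2+\frac{\ell}{1-\ell}\|d_k^\perp\|^2$ is nonincreasing.*

*Proof.* Put $w=\|F(z_k)-F_k\|$ and $r=\|d_k^\perp\|$. The vector $x_{k+1}-z_k$ is the projection of $-\alpha_kd_k$ onto $F(z_k)^\perp$. Its norm is therefore at most $\kappa\|d_k+F(z_k)\|\le\kappa(w+r)$, and
$$\|F_{k+1}-F(z_k)\|\le\ell(w+r).$$
Since $x_{k+1}-x_k$ is a negative multiple of $F(z_k)$, (2) gives $(F_{k+1}-F_k)^TF(z_k)\le0$. Consequently,
$$\|F_{k+1}\|^2-\|F_k\|^2\le\|F_{k+1}-F(z_k)\|^2-w^2\le\ell^2(w+r)^2-w^2. \tag{13}$$
As $\ell^2\le1/2$, it follows that $\|F_{k+1}\|^2\le\|F_k\|^2+r^2=\|d_k\|^2$. By (10) and (12),
$$|\beta_{k+1}|\le\frac{1-\ell}{1+\ell}. \tag{14}$$
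Now $d_{k+1}^\perp=\beta_{k+1}P_{k+1}(d_k^\perp+y_k)$ and $\|y_k\|\le w+\ell(w+r)$. Hence $\|d_{k+1}^\perp\|\le(1-\ell)(w+r)$. Together with (13), this gives
$$V_{k+1}-V_k\le\ell(w+r)^2-w^2-\frac{\ell}{1-\ell}r^2\le0,$$
where the last step is the Cauchy–Schwarz inequality. □

**Theorem 1.** *Under Assumptions 1 and 2 and condition (12), Algorithm 1 without Step 3 satisfies $\|F_N\|\le2MR/\sqrt N$ for $N\ge1$.*

*Proof.* We may assume $F_N\ne0$. Since $\ell/(1-\ell)\le4$, Lemma 2 gives $\|F_N\|^2\le V_k\le4\|d_k\|^2$ for all $k<N$. Apply (11). □

*Remark 3.* The order $N^{-1/2}$ cannot be improved, as the rotation example of [6] shows. Let $F$ be $\omega$ times the rotation of $\mathbb R^2$ through a right angle, with $\omega=\min\{L,1/(2\kappa C_t)\}/\sqrt N$. Every hyperplane in (3) contains the origin, so
$$\|x_{k+1}\|^2=\|x_k\|^2-\|x_{k+1}-x_k\|^2\ge(1-\kappa^2C_t^2\omega^2)\|x_k\|^2.$$
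Thus $\|F_N\|\ge(\sqrt3/2)\,\omega R$.

*Remark 4.* Suppose that $\beta_k=\beta_k^{\rm MPRP}$ is used instead of (7), with any $t>0$ and $\kappa LC_t\le1/3$. Then $\|y_k\|\le\kappa L\|d_k\|\le\|F_k\|/3$, so $|\beta_{k+1}|\le4/9$ and (14) holds. The conclusions of Lemma 2 and Theorem 1 follow as before.

## 4. Worst-Case Examples

In this section $0<t<1$. We identify $\mathbb C^{J+1}$ with $\mathbb R^{2J+2}$, using the inner product $\langle X,Y\rangle=\operatorname{Re}\sum_j\bar X_jY_j$. The examples have the form
$$F(x)=\kappa^{-1}\mathrm i\Omega x,\qquad \Omega=\operatorname{diag}(\omega_0,\dots,\omega_J),\quad\omega_j>0. \tag{15}$$
This map is skew-symmetric, so the weight (7) selects $\beta_k^{\rm MFR}$.

The following picture motivates the construction but is not used in the proofs. Once the safeguard is active, $\beta_k\approx1-s$ for a small $s>0$. At frequency $\omega$, the vector $-d_k$ is then about $t^{-2}s/(s-\mathrm i\omega)$ times $F_k$. As a result, low frequencies are damped and high frequencies are amplified. We distribute $x_0$ over many frequencies so that the residual moves to ever higher ones and peaks at iteration $N$.

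The direction has to be computed forward from $k=0$, whereas the residual is prescribed at $k=N$. A fixed point argument reconciles these two requirements.

### 4.1. The Exponents

For $0<p<1/2$ and $c>0$, define
$$W_c(u)=u^{1-2p}e^{-u}(1+cu)^{2/(ct^2)},\qquad
\Psi(c)=\frac{\int_0^\infty(1+cu)^{-1}W_c(u)\,du/u}{\int_0^\infty W_c(u)\,du/u}. \tag{16}$$
We call $p$ *feasible for $t$* if $\Psi(c)>t^2$ for some $c>0$.

**Lemma 3.** *Every $p\in((1+t^2)/4,1/2)$ is feasible. If $t\le e^{-4}$, then $p=1/\ln(1/t)$ is feasible.*

*Proof.* For $c=2/t^2$, both integrals are gamma integrals, and $\Psi(c)=t^2/(t^2+2-4p)$. This proves the first claim.

For the second, note that $p\le1/4$ and take $c=1/(pt^2)$. Rescaling $u$ gives $\Psi(c)=I_1/I_2$, where
$$I_1=\int_0^\infty\frac{(1+1/u)^{2p}e^{-u/c}}{1+u}\,du\ge\int_0^c\frac{1-u/c}{1+u}\,du\ge\ln c-1>\frac2p,$$
$$I_2=\int_0^\infty(1+1/u)^{2p}e^{-u/c}\,du\le\int_0^1\sqrt{2/u}\,du+\sqrt2\,c<3+\frac{\sqrt2}{pt^2}.$$
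Hence $t^2I_2<2/p<I_1$. □

Fix a feasible $p$ and a number $c_-$ with $\Psi(c_-)>t^2$. As $c\to\infty$, the factor $(1+cu)^{2/(ct^2)}$ decreases to $1$, so $\Psi(c)\to0$ by dominated convergence. Fix $c_+>\max\{1,c_-\}$ such that
$$\Psi(c_+)<t^2<\Psi(c_-), \tag{17}$$
and put $\nu=1/(8\sqrt{c_+})$.

### 4.2. Admissible Coefficients

The construction uses a constant $B\ge1$ and a small $\delta>0$. We keep to the following conventions.

- The letters $K,K_1,K_2,K_3$ denote positive constants depending only on $t,p,c_\pm$. In particular, they do not depend on $B$. The value of $K$ may change from line to line.
- Constants in $O(\cdot)$ depend only on $t,p,c_\pm,B$.
- The number $\delta$ is sufficiently small in terms of $t,p,c_\pm,B,\kappa,\sigma,L$, independently of $N$.

In Lemma 7, $B$ will be chosen as one of the constants $K$. Only then is $\delta$ fixed.

Given $N\ge1$, put $T=\delta^{-8}$ and, for $0\le k\le N$,
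$$\tau_k=T+N-k,\qquad\varepsilon_k=\tau_k^{-1/2}\le\delta^4,\qquad\theta_k=\sum_{l<k}\varepsilon_l,\qquad\eta_k=\delta+Be^{-\nu\theta_k}.$$
The frequencies are given by
$$m_j=\omega_j^2=\delta^6e^{-j\delta},\qquad0\le j\le J, \tag{18}$$
where $J$ is the least integer with $m_J\tau_0\le\delta$.

Two elementary facts will be used. Since $e^{-\nu\theta_k}-e^{-\nu\theta_{k+1}}\ge\frac12\nu\varepsilon_ke^{-\nu\theta_k}$, we have
$$\sum_{k<N}\varepsilon_ke^{-\nu\theta_k}\le\frac2\nu. \tag{19}$$
Since $e^{-\nu\theta_{k+1}}\ge(1-\nu\varepsilon_k)e^{-\nu\theta_k}$, induction shows that, for nonnegative $U_k,A_1,A_2$,
$$U_{k+1}\le(1-2\nu\varepsilon_k)U_k+(A_1+A_2e^{-\nu\theta_k})\varepsilon_k
\quad\Longrightarrow\quad
U_k\le\frac{A_1}{2\nu}+\Big(U_0+\frac{A_2}\nu\Big)e^{-\nu\theta_k}. \tag{20}$$

Let $\mathcal C$ be the set of real sequences $(s_k)_{0\le k\le N}$, $(a_k,b_k,\lambda_k)_{0\le k<N}$ satisfying
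$$c_+^{-1/2}\varepsilon_k\le s_k\le c_-^{-1/2}\varepsilon_k,\qquad|s_{k+1}-s_k|\le\delta\varepsilon_k^2, \tag{21}$$
$$|t^2a_k-s_k|+|b_k-s_k|\le\eta_k\varepsilon_k,\qquad|\lambda_k-1|\le\delta^2. \tag{22}$$
This set is compact and convex. It contains the point $t^2a_k=b_k=s_k=c_-^{-1/2}\varepsilon_k$, $\lambda_k=1$. On $\mathcal C$ we have $s_k\ge8\nu\varepsilon_k$ and $a_k,b_k=O(\varepsilon_k)$.

### 4.3. From Coefficients to Residuals

Fix a point of $\mathcal C$ and consider the linear recursion
$$D_0=g_0,\quad v_k=g_k-\mathrm i\Omega D_k,\quad g_{k+1}=g_k-\mathrm i\lambda_k\Omega v_k,\quad D_{k+1}=a_kg_{k+1}+(1-b_k)D_k. \tag{23}$$
At the fixed point, $g_k$, $D_k$, and $v_k$ will equal $\kappa F_k$, $-\kappa d_k$, and $\kappa F(z_k)$.

**Lemma 4.** *If $g_{0,j}\ne0$, then $g_{k,j}$ and $v_{k,j}$ are nonzero for all $k\le N$. For $k<N$,*
$$\frac{g_{k+1,j}}{g_{k,j}}=\exp\Big\{-\mathrm i\lambda_k\omega_j+\frac{m_j}2\big(1-2H_{k,j}+O(\eta_k)\big)\Big\},\qquad H_{k,j}=\frac{t^{-2}s_k}{s_k-\mathrm i\omega_j}. \tag{24}$$

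*Proof.* We drop the index $j$ and recall that $\omega\le\delta^3$. Put $h_k=D_k/v_k$, so $h_0=1/(1-\mathrm i\omega)$. Assume inductively that $v_l\ne0$ and $|h_l|\le1/\delta$ for $l\le k$. By (23),
$$g_k=(1+\mathrm i\omega h_k)v_k,\qquad g_{k+1}=(1+\mathrm i\omega(h_k-\lambda_k))v_k. \tag{25}$$
Hence
$$\Delta_k:=\frac{D_{k+1}-D_k}{v_k}=a_k(1+\mathrm i\omega(h_k-\lambda_k))-b_kh_k=O(\varepsilon_k/\delta).$$
It follows that $v_{k+1}=(1-\mathrm i\lambda_k\omega-\mathrm i\omega\Delta_k)v_k\ne0$ and
$$h_{k+1}=\frac{h_k+\Delta_k}{1-\mathrm i\lambda_k\omega-\mathrm i\omega\Delta_k}=\frac{a_k+(1-b_k)h_k}{1-\mathrm i\lambda_k\omega}+O(\delta\varepsilon_k).$$

The sequence $H_k$ nearly satisfies the same recursion. Indeed, $|H_k|\le t^{-2}$ and $|\omega H_k|\le t^{-2}s_k$, so
$$\frac{a_k+(1-b_k)H_k}{1-\mathrm i\lambda_k\omega}-H_k=\frac{(a_k-t^{-2}s_k)-(b_k-s_k)H_k+\mathrm i(\lambda_k-1)\omega H_k}{1-\mathrm i\lambda_k\omega}=O(\eta_k\varepsilon_k).$$
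Moreover, $H_{k+1}-H_k=O(\delta\varepsilon_k)$, by (21) and the bound
$$\Big|\frac{\partial}{\partial s}\frac{s}{s-\mathrm i\omega}\Big|\le\frac1{2s}. \tag{26}$$
Therefore
$$|h_{k+1}-H_{k+1}|\le(1-b_k)|h_k-H_k|+O(\eta_k\varepsilon_k).$$

By (22), $1-b_k\le(1-2\nu\varepsilon_k)(1+2B\varepsilon_ke^{-\nu\theta_k})$. By (19), the partial products of the second factors lie in $[1,e^{4B/\nu}]$. Dividing by these products and applying (20), we obtain $h_{k+1}-H_{k+1}=O(\eta_{k+1})$. In particular $h_{k+1}=O(1)$, which closes the induction for small $\delta$.

Finally, expanding the logarithms of the two factors in (25) gives
$$\log\frac{g_{k+1}}{g_k}=-\mathrm i\lambda_k\omega+\frac{\omega^2}2(\lambda_k^2-2\lambda_kh_k)+O(\omega^3),$$
and (24) follows. □

The recursion (23) is linear and acts coordinatewise. By Lemma 4, there is a unique $g_0$ for which
$$g_{N,j}=\big(\delta\,T^{2p-1}W_{c_-}(m_jT)\big)^{1/2},\qquad0\le j\le J. \tag{27}$$
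We make this choice. The vectors $g_k$ then depend continuously on the point of $\mathcal C$. Put
$$f_k=\frac{g_k}{\|g_k\|},\qquad q_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad\Phi_k(s)=\sum_j\frac{s^2|f_{k,j}|^2}{s^2+m_j}.$$
The function $\Phi_k$ increases strictly from $0$ to $1$ on $(0,\infty)$. Let $\tilde s_k$ be the solution of
$$\Phi_k(\tilde s_k)=t^2. \tag{28}$$

**Lemma 5.** *We have*
$$K^{-1}\le\tau_k^{1-2p}\|g_k\|^2\le K,\qquad\|\Omega f_k\|\le K\varepsilon_k, \tag{29}$$
$$q_k=1+O(\varepsilon_k^2),\qquad f_{k+1}=f_k-\mathrm i\Omega f_k+O(\delta^2\varepsilon_k), \tag{30}$$
$$c_+^{-1/2}\varepsilon_k<\tilde s_k<c_-^{-1/2}\varepsilon_k,\qquad\tilde s_{k+1}-\tilde s_k=O(\varepsilon_k^3). \tag{31}$$

*Proof.* Define $c(\tau)=c_-$ on $[0,T]$ and $c(\tau)=\varepsilon_l^2/s_l^2$ on $(\tau_{l+1},\tau_l]$. Then $c_-\le c(\tau)\le c_+$, and on the latter interval
$$t^2\operatorname{Re}H_{l,j}=\frac1{1+c(\tau)\tau m_j}+O(1/T).$$
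By (19), $\sum_{l=k}^{N-1}\eta_l\le\delta\tau_k+(2B/\nu)\tau_k^{1/2}=O(\delta\tau_k)$. Multiplying (24) over $l=k,\dots,N-1$ and using (27), we find
$$|g_{k,j}|^2=\delta\,\tau_k^{2p-1}\,\widehat W(u_j)\,e^{O(\delta u_j)},\qquad u_j=m_j\tau_k, \tag{32}$$
where
$$\widehat W(u)=u^{1-2p}\exp\Big\{-u+\frac2{t^2}\int_0^1\frac{u\,dr}{1+c(r\tau_k)ru}\Big\}.$$
For a constant function $c(\cdot)$, this formula gives $W_c$. Hence $u^{1-2p}e^{-u}\le\widehat W(u)\le W_{c_-}(u)$. For $c\ge c'$, the difference
$$\frac u{1+c'ru}-\frac u{1+cru}=(c-c')\,r\cdot\frac u{1+c'ru}\cdot\frac u{1+cru}$$
is nondecreasing in $u$. Therefore
$$\widehat W/W_{c_-}\text{ is nonincreasing},\qquad\widehat W/W_{c_+}\text{ is nondecreasing}. \tag{33}$$

The points $\ln u_j$ have spacing $\delta$, with $u_J\le\delta$ and $u_0\ge\delta^{-2}$. Let $\varphi$ be a fixed continuous function with $|\varphi(u)|$ bounded by a multiple of $\min\{u^{1-2p},u^{-1}\}$. Its Riemann sums satisfy
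$$\delta\sum_j\varphi(u_j)\longrightarrow\int_0^\infty\varphi(u)\frac{du}u\qquad(\delta\to0), \tag{34}$$
uniformly in $N$ and $k$. For small $\delta$, the last factor in (32) lies between $e^{-u_j/2}$ and $e^{u_j/2}$. The two bounds on $\widehat W$ and (34) now give the first part of (29), together with
$$\sum_j(u_j+u_j^2)|f_{k,j}|^2\le K,\qquad\sum_j\frac{u_j}{(1+u_j)^2}|f_{k,j}|^2\ge K^{-1}. \tag{35}$$
In particular, $\|\Omega f_k\|\le K\varepsilon_k$ and $\|\Omega^2f_k\|\le K\varepsilon_k^2$.

By (24), the ratio $g_{k+1,j}/g_{k,j}$ equals $1-\mathrm i\lambda_k\omega_j+O(m_j)$ and has squared modulus $1+O(m_j)$. This proves (30) and also gives
$$\sup_{s>0}|\Phi_{k+1}(s)-\Phi_k(s)|\le\sum_j\big||f_{k+1,j}|^2-|f_{k,j}|^2\big|=O(\varepsilon_k^2). \tag{36}$$

It remains to prove (31). The number $\Phi_k(c^{-1/2}\varepsilon_k)$ is the mean of $1/(1+cu_j)$ with weights $|g_{k,j}|^2$. Since $|e^{O(\delta u)}-1|\le O(\delta)ue^{u/2}$, (32) and (34) show that replacing the weights by $\widehat W(u_j)$ changes this mean by $O(\delta)$. By Chebyshev's sum inequality, multiplying positive weights by a nonincreasing factor cannot lower the mean of a decreasing function, and a nondecreasing factor cannot raise it. Thus (33) and (34) yield
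$$\Phi_k(c_-^{-1/2}\varepsilon_k)\ge\Psi(c_-)-o(1),\qquad\Phi_k(c_+^{-1/2}\varepsilon_k)\le\Psi(c_+)+o(1),$$
uniformly as $\delta\to0$. With (17), this proves the first part of (31).

Between $\tilde s_k$ and $\tilde s_{k+1}$, (35) gives
$$s\Phi_k'(s)=2\sum_j\frac{m_j/s^2}{(1+m_j/s^2)^2}|f_{k,j}|^2\ge K^{-1}.$$
The second part of (31) now follows from (28) and (36). □

### 4.4. From Residuals to Coefficients

We now apply the safeguarded FR rule to the sequence $g_k$. Starting from $\tilde D_0=g_0$, define
$$1-\tilde b_k=\frac{\|g_{k+1}\|^2}{\max\{t\|\tilde D_k\|\|g_{k+1}\|,\|g_k\|^2\}},\qquad
\tilde a_k=1-(1-\tilde b_k)\frac{\langle g_{k+1},\tilde D_k\rangle}{\|g_{k+1}\|^2},$$
$$\tilde D_{k+1}=\tilde a_kg_{k+1}+(1-\tilde b_k)\tilde D_k,\qquad\tilde\lambda_k=\frac{\|g_k\|^2}{\|g_k-\mathrm i\Omega\tilde D_k\|^2}. \tag{37}$$
No denominator vanishes, because $\langle g_k-\mathrm i\Omega\tilde D_k,\tilde D_k\rangle=\langle g_k,\tilde D_k\rangle=\|g_k\|^2>0$.

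Put $E_k=\tilde D_k/\|g_k\|$. Let $Q$ be the projection onto the ball $\{\|X\|\le1/t\}$, and let $\Pi_k$ be the projection onto the hyperplane $\{\langle X,f_k\rangle=1\}$. Then (37) becomes
$$E_0=f_0,\qquad E_{k+1}=\Pi_{k+1}Q(q_kE_k). \tag{38}$$
The direction rule thus alternates projections between a ball and a moving hyperplane. The hyperplane meets the interior of the ball precisely because $t<1$.

Write $\chi_k=e^{-\nu\theta_k}+\delta^{3/2}$. Any term $O(\delta^2)$ is at most $\chi_k$ for small $\delta$.

**Lemma 6.** *Let $Y_k=t^{-2}\tilde s_k(\tilde s_kI-\mathrm i\Omega)^{-1}f_k$. Then $\|E_k-Y_k\|\le K\chi_k$.*

*Proof.* We first show that
$$\|QX-QY\|\le(t\|Y\|)^{-1/2}\|X-Y\|\qquad\text{if }t\|Y\|\ge1. \tag{39}$$
Write $QX=\xi X$ and $QY=\zeta Y$, with $\xi=\min\{1,1/(t\|X\|)\}$ and $\zeta=1/(t\|Y\|)$. Then
$$\|\xi X-\zeta Y\|^2=\xi\zeta\|X-Y\|^2+(\xi-\zeta)(\xi\|X\|^2-\zeta\|Y\|^2).$$
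The last product is nonpositive, since $\min\{1,1/(tr)\}$ is nonincreasing in $r$ while $r^2\min\{1,1/(tr)\}$ is increasing. This proves (39).

By (28) and the definition of $Y_k$,
$$\langle Y_k,f_k\rangle=1,\qquad\|Y_k\|=1/t,\qquad-\mathrm i\Omega Y_k=\tilde s_k(t^{-2}f_k-Y_k). \tag{40}$$
From (26), (30), and (31), we get
$$Y_{k+1}=Y_k-\mathrm i\Omega Y_k+O(\delta^2\varepsilon_k)=(1-\tilde s_k)Y_k+t^{-2}\tilde s_kf_k+O(\delta^2\varepsilon_k).$$

Move $Y_k$ slightly outside the ball by setting
$$Z_k=Y_k+\frac{\tilde s_k}{1-t^2}(Y_k-f_k).$$
Then $\langle Z_k,f_k\rangle=1$ and $t^2\|Z_k\|^2=1+2\tilde s_k+\tilde s_k^2/(1-t^2)$. Consequently,
$$t\|q_kZ_k\|=1+\tilde s_k+O(\varepsilon_k^2)>1,\qquad Q(q_kZ_k)=(1-\tilde s_k)Z_k+O(\varepsilon_k^2).$$
The correction $Z_k-Y_k$ is $O(\varepsilon_k)$ and changes by $O(\varepsilon_k^2)$ in one step. Hence
$$Z_{k+1}=Q(q_kZ_k)+t^{-2}\tilde s_kf_{k+1}+O(\delta^2\varepsilon_k).$$
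The projection $\Pi_{k+1}$ is nonexpansive, fixes $Z_{k+1}$, and is unaffected by adding a multiple of $f_{k+1}$ to its argument. Therefore
$$Z_{k+1}=\Pi_{k+1}Q(q_kZ_k)+O(\delta^2\varepsilon_k).$$

Subtract this from (38) and use (39). The contraction factor is $1-\tilde s_k/2+O(\varepsilon_k^2)$, and $\tilde s_k\ge8\nu\varepsilon_k$. Thus
$$\|E_{k+1}-Z_{k+1}\|\le(1-2\nu\varepsilon_k)\|E_k-Z_k\|+O(\delta^2\varepsilon_k).$$
Since $\|E_0-Z_0\|\le2/t$, (20) gives $\|E_k-Y_k\|\le(2/t)e^{-\nu\theta_k}+O(\delta^2)$. □

**Lemma 7.** *We have $t^2\|E_k\|^2\le1+K\varepsilon_k$. Moreover, $B$ can be chosen, depending only on $t,p,c_\pm$, so that $(\tilde s,\tilde a,\tilde b,\tilde\lambda)\in\mathcal C$ for all sufficiently small $\delta$.*

*Proof.* Put $G_k=\langle f_k-f_{k+1},E_k\rangle$. By (40), $\langle\mathrm i\Omega f_k,Y_k\rangle=(t^{-2}-1)\tilde s_k$. Lemmas 5 and 6 therefore give
$$|t^2G_k-(1-t^2)\tilde s_k|\le K\chi_k\varepsilon_k,\qquad|G_k|\le K\varepsilon_k. \tag{41}$$
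Let
$$S_k=\tfrac12(t^2\|E_k\|^2-1)>-\tfrac12,\qquad S_k^+=\max\{S_k,0\},\qquad \xi_k=\min\{q_k,(1+2S_k)^{-1/2}\}.$$
Then $Q(q_kE_k)=\xi_kE_k$ and $E_{k+1}=\xi_kE_k+\tilde a_kf_{k+1}$. From (37), we obtain the exact relations
$$\tilde b_k=1-q_k\xi_k,\qquad\tilde a_k=1-\xi_k(1-G_k),$$
$$S_{k+1}=\tfrac12\min\{q_k^2(1+2S_k)-1,\,0\}+t^2\big(\tilde a_k-\tfrac12\tilde a_k^2\big).$$

Since $1-\xi_k\le S_k^++|q_k-1|$, these imply $S_{k+1}^+\le t^2S_k^++K\varepsilon_k$. Now $S_0<0$ and $\varepsilon_k$ increases with $k$, so $S_k^+\le K\varepsilon_k$. This is the first claim. It also gives $\xi_k=1-S_k^++O(\varepsilon_k^2)$, and hence
$$\tilde b_k=S_k^++O(\varepsilon_k^2),\qquad\tilde a_k=S_k^++G_k+O(\varepsilon_k^2), \tag{42}$$
$$S_{k+1}=\min\{S_k,0\}+t^2S_k^++(1-t^2)\tilde s_k+r_k,\qquad|r_k|\le K\chi_k\varepsilon_k. \tag{43}$$

Next we show that $S_k$ becomes nonnegative and stays so. As $\tilde s_k\ge8\nu\varepsilon_k$, there is $K_1$ such that
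$$(1-t^2)\tilde s_k+r_k\ge4\nu(1-t^2)\varepsilon_k\qquad\text{whenever }\theta_k\ge K_1.$$
For such $k$, (43) shows that a negative $S_k$ increases by at least this amount, and that a nonnegative $S_k$ remains nonnegative. Therefore $S_k\ge0$ whenever
$$\theta_k\ge K_2:=K_1+1+\frac1{8\nu(1-t^2)}.$$

Put $U_k=|S_k^+-\tilde s_k|/\varepsilon_k$. We always have $U_k\le K$. For $\theta_k\ge K_2$, (31) and (43) give
$$U_{k+1}\le t^2U_k+K\chi_k.$$
Choose $K_3\ge\max\{Ke^{\nu(K_2+1)},K/(t-t^2)\}$. The bound $U_k\le K_3\chi_k$ holds while $\theta_k\le K_2+1$. It persists by induction, because $\chi_{k+1}\ge t\chi_k$ for small $\delta$. With (41) and (42), we conclude that
$$|t^2\tilde a_k-\tilde s_k|+|\tilde b_k-\tilde s_k|\le K\big(e^{-\nu\theta_k}+\delta^{3/2}\big)\varepsilon_k.$$

This $K$ does not depend on $B$. Taking $B=\max\{1,K\}$ and then $\delta$ small gives the first condition in (22). The second holds because $\tilde\lambda_k=\|f_k-\mathrm i\Omega E_k\|^{-2}=1+O(\delta^3)$. Finally, (21) follows from (31). □

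### 4.5. The Lower Bound

**Theorem 2.** *Let $0<t<1$, $\sigma\kappa<t^2$, and $L>0$, and let $p$ be feasible for $t$. There is a constant $C=C(t,p,\kappa,\sigma,L)$ with the following property. For every $N\ge1$, there exist $n\le C\ln(N+1)$, a nonsingular skew-symmetric $A\in\mathbb R^{n\times n}$ with $\|A\|\le L$, and a unit vector $x_0$ such that Algorithm 1, with or without Step 3, applied to $F(x)=Ax$ satisfies*
$$C^{-1}\le N^p(N-k+1)^{1/2-p}\,\|F_k\|\le C,\qquad0\le k\le N. \tag{44}$$
*In particular, with $x^*=0$,*
$$\|F_N\|\ge C^{-1}N^{-p}\|x_0-x^*\|,\qquad\|F_N\|\ge C^{-2}N^{1/2-p}\|F_0\|.$$

*Proof.* The map $(s,a,b,\lambda)\mapsto(\tilde s,\tilde a,\tilde b,\tilde\lambda)$ is continuous on $\mathcal C$. For $\tilde s$ this follows from $\Phi_k'>0$, and for the other components from (37). By Lemma 7, the map sends $\mathcal C$ into itself. Brouwer's theorem provides a fixed point. At this point, comparison of (23) and (37) gives $D_k=\tilde D_k$ for all $k$.

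Take $F$ from (15). Its Lipschitz constant is $\delta^3/\kappa\le L$. Define
$$x_k=(\mathrm i\Omega)^{-1}g_k,\qquad d_k=-D_k/\kappa.$$
Then $F_k=g_k/\kappa$ and $d_0=-F_0$. We check that these vectors form a run of Algorithm 1.

*Step 1.* By Lemma 4, both $F_k$ and $y_k=-\mathrm i\lambda_k\Omega v_k/\kappa$ are nonzero. Skew-symmetry gives $(x_{k+1}-x_k)^Ty_k=0$, so $\gamma_{k+1}=1$. Hence $\beta_{k+1}=\beta_{k+1}^{\rm MFR}=1-\tilde b_k$, and the recursion for $\tilde D_{k+1}$ in (37) is exactly (8).

*Step 2.* The left side of (9) equals $\|F_k\|^2$ for every $\alpha$. Thus $\alpha=\kappa$ is accepted when $\sigma\kappa\|E_k\|^2\le1$. This holds for small $\delta$, by Lemma 7 and $\sigma\kappa<t^2$.

*Step 3.* Since $\phi_k=0$, the step size is unchanged.

*Step 4.* We have $z_k=x_k-D_k$ and $\kappa F(z_k)=v_k\ne0$. As $\langle v_k,D_k\rangle=\|g_k\|^2$, formula (3) returns $x_k-\tilde\lambda_kv_k$. This equals $x_{k+1}$ by (23).

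It remains to estimate $\|x_0\|$. By the choice of $J$, every $m_j$ is at least $\delta e^{-\delta}/\tau_0$. Together with (29) and the Cauchy–Schwarz inequality, this gives
$$K^{-1}\tau_0\|g_0\|^2\le\frac{\|g_0\|^4}{\|\Omega g_0\|^2}\le\|x_0\|^2\le\delta^{-1}e^\delta\,\tau_0\|g_0\|^2.$$
Since $\delta$ and $T$ are now fixed, (29) yields
$$\frac{\|F_k\|}{\|x_0\|}\asymp\tau_0^{-p}\tau_k^{p-1/2}\asymp N^{-p}(N-k+1)^{p-1/2},$$
with constants independent of $N$ and $k$. Scaling $x_0$ scales all iterates by the same factor, so we may take $\|x_0\|=1$. Finally, (18) gives $n=2J+2\le C\ln(N+1)$. □

**Corollary 1.** *Fix $t\ne1$, $\rho$, $\sigma$, and $L$, and omit Step 3. For all sufficiently small $\kappa$, a bound $\|F_N\|\le CR/\sqrt N$ holds uniformly over $N$, the dimension, the initial point, and all problems satisfying Assumptions 1 and 2 if and only if $t>1$.*

*Proof.* For $t>1$, use Theorem 1. For $t<1$, use Lemma 3 and Theorem 2. □

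*Remark 5.* For the parameters used in [4], $\sigma\kappa=0.5<0.7225=t^2$ and $(1+t^2)/4<0.431$. Without Step 3, Lemma 1 shows that the residual first falls below $\epsilon R$ within $O(\epsilon^{-2})$ iterations. Theorem 2 shows that it can exceed $\epsilon R$ again after $\Omega(\epsilon^{-2.32})$ iterations. The examples depend on $N$ and have very small high-frequency components at the start, so the assumption of exact arithmetic matters.

## 5. Conclusion

The safeguard constant of the PRPFR method affects the order of convergence of its last iterate. For $t>1$ and small initial steps, the method without acceleration has the same sharp order $N^{-1/2}$ as the extragradient method. For $t<1$ and $\sigma\kappa<t^2$, its worst case is polynomially slower already on skew-symmetric linear equations, however small the Lipschitz constant is. In that range, no dimension-free exponent larger than $(1+t^2)/4$ is possible, nor one larger than $1/\ln(1/t)$ when $t\le e^{-4}$.

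Three questions are left open. (i) What is the exact exponent for $t<1$? We do not claim that the exponents of Lemma 3 are optimal. (ii) Does the order $N^{-1/2}$ hold at $t=1$? (iii) Can the step size restrictions in Theorems 1 and 2 be removed?
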